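# Languages as hyperplanes of an unknown kernel: grammatical inference without choosing hyperparameters

Claude

*Autonomous unpublished manuscript*

**Abstract** A planar language is the preimage of a plane in the feature space of a string kernel. When the kernel is given, planar languages of rank $r$ are known to be identifiable from positive data in polynomial time with $r$ errors. We show that the kernel need not be given. Its feature map may be an unknown linear combination of $D$ maps, each depending on an unknown real decay factor. A deterministic polynomial-time learner still identifies the language exactly and never overgeneralises. For the usual subsequence kernels it makes $rD$ errors up to polylogarithmic factors. Without a decay factor the bound is exactly $rD$, which is optimal. For the gap-weighted kernel we show that a logarithm of the string length is unavoidable. We also show that a single logarithm suffices if and only if Lehmer's conjecture holds for real algebraic numbers.

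**Keywords** Kernel methods · Grammatical inference · Mahler measure

## 1 Introduction

Grammatical inference is the problem of recovering a formal language from examples of its strings. In linguistic applications the examples are usually all positive, and the languages need not be context-free. Clark, Costa Florêncio and Watkins (2011) addressed both difficulties with *planar languages*: the sets of strings that a string kernel maps into a finite-dimensional plane. For a given polynomially evaluable kernel, their algorithm SPAN PAC-learns these languages with one-sided error, and identifies them in the limit in polynomial time (their Theorems 11 and 12). It makes at most $r$ errors on a language of rank $r$.

These theorems require the learner to know the kernel exactly. String kernels have hyperparameters, and planarity is sensitive to them. Under the gap-weighted kernel, for example, the language defined by equating the features $ab$ and $ac$ contains $abcc$ for just one decay factor, $\lambda=(\sqrt5-1)/2$. A search over a grid will miss such values, and there are no negative examples with which to reject a wrong choice.

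We remove this requirement. The learner receives a family of kernels with a decay factor $\lambda\in(0,1]$ and linear weights $\theta\in\mathbb R^D$, together with a bound $r$ on the rank. The target is planar for some unknown real $(\lambda,\theta)$. Our main result, Theorem 14, is that a deterministic polynomial-time learner identifies every such target. The known theorem is the case of a family with one member. Writing $\ell$ for the length of the longest example, we obtain the following bounds.

* If only $\theta$ is unknown, the learner makes at most $rD$ errors. No learner has a better guarantee.
* For the gap-weighted kernel of fixed order with unknown $\lambda$, it makes $O(r\log^4(r\ell))$ errors. Learners that never overgeneralise need $\Omega(r\log\ell)$.
* If both are unknown, it makes $rD$ errors up to polylogarithmic factors, provided the kernel values have polynomially bounded integer coefficients.

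These results cannot be obtained by running SPAN with a larger kernel. We prove that no single kernel makes all the gap-weighted planar languages planar.

### 1.1 Techniques

For each $\lambda$ we define a matroid on strings, of rank at most $rD+1$, whose closure is safe for every $\theta$ at once. Its rank function is a non-commutative rank, so it can be computed without finding $\theta$. Our hypothesis is the intersection of these closures over all $\lambda$.

All but $O(rD)$ errors arise at algebraic values of $\lambda$ in $(0,1)$. Each such error removes an irreducible factor from a common divisor of certain determinants. Counting degrees then gives a bound linear in $\ell$. We use instead the Mahler measure, which depends on the size of the coefficients and not on the degree.

### 1.2 Previous work

Planar languages are studied in Clark et al. (2006, 2011), always for a given kernel. Methods that learn a kernel, such as those of Lanckriet et al. (2004) and Cortes et al. (2008), use labelled data and do not identify a language exactly. We know of no earlier efficient algorithm for planar languages with an unknown kernel. The sources of our techniques are discussed in Sect. 6.1.

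### 1.3 Outline

Section 2 fixes notation and states the results we import. Section 3 defines the hypotheses and Sect. 4 proves the learnability theorems. Section 5 gives lower bounds, and Sect. 6 discusses limitations and related work.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet, and write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown.

### 2.1 Kernels

Let a kernel $\kappa$ have feature map $\phi$. For a finite non-empty $S\subseteq\Sigma^*$, let $L_\kappa(S)$ be the set of strings whose images lie in the affine hull of $\phi(S)$. Such a language is *$\kappa$-planar*. Its *rank* is the least size of a set $S$ defining it, which is one more than the dimension of the hull.

**Definition 1** A *kernel family of width $D$* is a map $K:\Sigma^*\times\Sigma^*\to\mathbb Q[x]^{D\times D}$ with the following property. For each $\lambda\in(0,1]$ there are linear maps $\Phi^\lambda_w$ from $\mathbb R^D$ to a real Hilbert space such that
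$$K_{ij}(u,v)(\lambda)=\langle\Phi_u^\lambda e_i,\Phi_v^\lambda e_j\rangle .$$
For $\theta\ne0$, the kernel $\kappa_{\lambda,\theta}$ has feature map $w\mapsto\Phi^\lambda_w\theta$. The family is *constant* if $x$ does not occur in it.

We assume throughout that $K$ is polynomially evaluable: the full coefficient lists of $K(u,v)$ can be computed in time polynomial in $|u|+|v|+D$. The feature spaces may have infinite dimension.

For strings of length at most $\ell$, let $d=d(\ell)$ bound the degrees of the entries of $K$. Let $\beta=\beta(\ell)\ge1$ bound the absolute values of their coefficients after a common denominator has been cleared.

**Example 2** The gap-weighted kernel of order $k$ (Lodhi et al. 2002) has features
$$\phi_u(w)=\sum_{i_1<\dots<i_k:\ w_{i_1}\cdots w_{i_k}=u}\lambda^{1+i_k-i_1},\qquad u\in\Sigma^k .$$
It is a family of width 1 with $d\le2\ell$ and $\beta\le\ell^{2k}$. The usual dynamic programme, run over $\mathbb Z[x]$, evaluates it. Letting $\Phi_w^\lambda e_j$ be the feature vector of order $j$ gives a family of width $D$ in which the order, or a mixture of orders up to $D$, is also unknown.

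**Definition 3** For $1\le r\le\infty$, the class $\mathcal L_r$ consists of the languages that are $\kappa_{\lambda,\theta}$-planar of rank at most $r$ for some $\lambda$ and $\theta$.

### 2.2 Mahler measure

For a non-zero polynomial $f$ in one or more variables, $\mathfrak m(f)$ is the mean of $\log|f|$ as the variables range over the complex unit circle. It is additive on products, and non-negative if $f$ has integer coefficients (Everest and Ward 1999). Minimal polynomials are taken to be primitive in $\mathbb Z[x]$. We use the following weakened form of a classical bound.

**Theorem 4** (Dobrowolski 1979) *There is an absolute constant $c>0$ such that $\mathfrak m(g)\ge c/\log^3(2n)$ whenever $g$ is the minimal polynomial of a non-zero algebraic number of degree $n$ that is not a root of unity.*

Let $\mu(n)$ be the infimum of $\mathfrak m(g)$ over minimal polynomials of numbers in $(0,1)$ of degree at most $n$. Thus $c/\log^3(2n)\le\mu(n)\le\log2$.

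Put $\mu_\infty=\inf_n\mu(n)$. The measure is unchanged when a number is negated or inverted. So the assertion $\mu_\infty>0$ is exactly Lehmer's conjecture (Lehmer 1933) for real algebraic numbers, which is open.

### 2.3 Non-commutative rank

Let $B=(B_e)$ be a finite list of real matrices of the same shape, acting on row vectors. Its *non-commutative rank* is
$$\operatorname{ncrk}B=\min_C\Big(\operatorname{codim}C+\dim\sum_eCB_e\Big),$$
where $C$ ranges over subspaces (Fortin and Reutenauer 2004). Its *blow-up* of size $s$ is $B^{[s]}=\sum_eB_e\otimes Y_e$, where the $Y_e$ are $s\times s$ matrices of independent indeterminates.

**Theorem 5** (Ivanyos et al. 2018, Theorem 1.5) *Let $\nu=\operatorname{ncrk}B$. Then $\operatorname{rank}B^{[s]}\le s\nu$ for all $s$, with equality for some $s\le\nu+1$. For rational $B$, a deterministic polynomial-time algorithm finds $\nu$, such an $s$, and rational values of the $Y_e$ giving rank $s\nu$.*

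The theorem is stated there for square matrices, and padding with zeros gives the general case. By specialising the $Y_e$ to block-diagonal matrices whose blocks have the size that attains equality, we get
$$s\nu-\nu^2\le\operatorname{rank}B^{[s]}\le s\nu\qquad\text{for every }s. \tag{1}$$

## 3 Representations

A hypothesis will be represented by a finite set of strings, as in SPAN. We now define the language that such a set denotes.

Fix $\lambda$ and a subspace $\Theta\subseteq\mathbb R^D$. For a finite set $S$, let $a_\Theta(S)$ be the largest number of affinely independent maps among the restrictions $\Phi^\lambda_w|_\Theta$, $w\in S$. Equivalently,
$$a_\Theta(S)=|S|-\dim(\mathbb R^S\cap Z_\Theta),$$
where $Z_\Theta$ is the space of finitely supported real vectors $(c_w)$ with $\sum c_w=0$ and $\sum c_w\Phi^\lambda_w|_\Theta=0$.

**Definition 6** Given $r$, put
$$\rho_\lambda(S)=\min_\Theta\big(a_\Theta(S)+r\operatorname{codim}\Theta\big), \tag{2}$$
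$$\operatorname{cl}(S)=\{w\mid\rho_\lambda(S\cup\{w\})=\rho_\lambda(S)\text{ for all }\lambda\in(0,1]\}.$$
For $r=\infty$, only $\Theta=\mathbb R^D$ is allowed in (2).

**Proposition 7** *Each $\rho_\lambda$ is a matroid rank function, and $\rho_\lambda\le rD+1$.*

*Proof* Clearly $\rho_\lambda(\emptyset)=0$, and adding a string raises $\rho_\lambda$ by 0 or 1. The bound follows from $\Theta=0$.

For submodularity, let $\Theta$ and $\Theta'$ attain the minimum for $S$ and $T$. Put $V=\mathbb R^S\cap Z_\Theta$ and $V'=\mathbb R^T\cap Z_{\Theta'}$. Then
$$V+V'\subseteq\mathbb R^{S\cup T}\cap Z_{\Theta\cap\Theta'},\qquad V\cap V'=\mathbb R^{S\cap T}\cap Z_{\Theta+\Theta'}.$$
Hence $a_{\Theta\cap\Theta'}(S\cup T)+a_{\Theta+\Theta'}(S\cap T)\le a_\Theta(S)+a_{\Theta'}(T)$. The codimensions of $\Theta\cap\Theta'$ and $\Theta+\Theta'$ have the same sum as those of $\Theta$ and $\Theta'$, which completes the proof. □

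Thus $\operatorname{cl}$ is an intersection of matroid closures. It is monotone, $S\subseteq\operatorname{cl}(S)$, and $\operatorname{cl}(S)=\operatorname{cl}(U)$ whenever $U\subseteq S\subseteq\operatorname{cl}(U)$. Also $\operatorname{cl}(\emptyset)=\emptyset$.

**Proposition 8** *Let $L$ be $\kappa_{\lambda,\theta}$-planar of rank at most $r$, and let $S\subseteq L$ be finite. Then $\operatorname{cl}(S)\subseteq L$ and $\rho_\lambda(S)\le rD$.*

*Proof* We may assume $S\neq\emptyset$. We first show that every minimiser $\Theta$ for $S$ in (2) contains $\theta$. This is trivial if $r=\infty$. Otherwise, consider the map $c\mapsto\sum c_w\Phi^\lambda_w\theta$ on $\mathbb R^S\cap Z_\Theta$. Its image is parallel to the plane of $L$, so it has dimension at most $r-1$. Its kernel is $\mathbb R^S\cap Z_{\Theta+\mathbb R\theta}$. Therefore
$$a_{\Theta+\mathbb R\theta}(S)\le a_\Theta(S)+r-1 .$$
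If $\theta\notin\Theta$, adjoining $\theta$ reduces the second term of (2) by $r$, which contradicts minimality.

Now let $w\in\operatorname{cl}(S)$, and let $\Theta$ be a minimiser for $S\cup\{w\}$. Then
$$\rho_\lambda(S)\le a_\Theta(S)+r\operatorname{codim}\Theta\le a_\Theta(S\cup\{w\})+r\operatorname{codim}\Theta=\rho_\lambda(S).$$
Equality in the first step shows that $\Theta$ is a minimiser for $S$, so $\theta\in\Theta$. Equality in the second shows that $\Phi^\lambda_w|_\Theta$ is an affine combination of the $\Phi^\lambda_v|_\Theta$, $v\in S$. Evaluating at $\theta$ gives $w\in L$.

For finite $r$, the choice $\Theta=\mathbb R\theta$ gives $\rho_\lambda(S)\le r+r(D-1)$. □

When $D=1$ we have $\rho_\lambda(S)=\min\{a_{\mathbb R}(S),r+1\}$. For non-empty $S$, the language $\operatorname{cl}(S)$ is then exactly the intersection of all members of $\mathcal L_r$ that contain $S$.

### 3.1 Deciding membership

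Let $W=\{w_1,\dots,w_n\}$ and $r'=\min\{r,n\}$. On subsets of $W$ we may replace $r$ by $r'$ in (2), because $\Theta=\mathbb R^D$ is a minimiser whenever $r\ge n$.

For $v\in W$, $j\in[D]$ and $b\in[r']$, define a matrix $B_{v,j,b}$ over $\mathbb Q[x]$ with rows indexed by $W$ and columns by $[r']\times[D]$. Its entry in row $w$ and column $(b,i)$ is
$$K_{ij}(w,v)-K_{ij}(w,w_1)-K_{ij}(w_1,v)+K_{ij}(w_1,w_1). \tag{3}$$
The columns $(b',i)$ with $b'\ne b$ are zero. For $T\subseteq W$, let $B_T$ be the list of these matrices restricted to the rows in $T$.

**Lemma 9** *If $w_1\in T\subseteq W$, then $\operatorname{ncrk}B_T(\lambda)=\rho_\lambda(T)-1$.*

*Proof* Write $M_w=\Phi^\lambda_w-\Phi^\lambda_{w_1}$, and $M_c=\sum c_wM_w$ for $c\in\mathbb R^T$. The value of (3) at $\lambda$ is $\langle M_we_i,M_ve_j\rangle$. The range of $M_c$ lies in the span of the vectors $M_ve_j$. So the functionals $\theta\mapsto\langle M_c\theta,M_ve_j\rangle$ span the annihilator of $\ker M_c$. For a subspace $C\subseteq\mathbb R^T$ this gives
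$$\dim\sum_{v,j,b}CB_{v,j,b}(\lambda)=r'\operatorname{codim}\Theta_C,\qquad\Theta_C=\bigcap_{c\in C}\ker M_c .$$
The non-commutative rank is therefore the minimum of $\operatorname{codim}C+r'\operatorname{codim}\Theta$ over pairs with $M_c|_\Theta=0$ for all $c\in C$. For a given $\Theta$, the largest such $C$ has codimension $a_\Theta(T)-1$. □

By Theorem 5, $\rho_\lambda(T)-1=\max_s s^{-1}\operatorname{rank}B_T^{[s]}(\lambda)$. Hence $\rho_\lambda$ is the same function $\rho_*$ for all transcendental $\lambda$, and $\rho_\lambda\le\rho_*$ for every $\lambda$.

The *generic rank* $R$ of a language is the supremum of $\rho_*$ over its finite subsets. Always $R\le rD+1$. If the feature spaces have dimension at most $N$, then also $R\le ND+1$.

**Proposition 10** *Whether $w\in\operatorname{cl}(S)$ can be decided in deterministic time polynomial in $D$ and the total length of the strings. Moreover, $\rho_\lambda(S)=\rho_*(S)$ for all but finitely many $\lambda$.*

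*Proof* Assume $S\neq\emptyset$. Take $W=S\cup\{w\}$ with $w_1\in S$, and let $T$ be $S$ or $W$.

Suppose first that $\lambda$ is algebraic with a given minimal polynomial $g$. In every entry of $B_T$, substitute the rational companion matrix of $g$ for $x$. After diagonalising that matrix, each blow-up becomes the direct sum of the blow-ups at the conjugates of $\lambda$. These have equal ranks. The resulting rational list thus has non-commutative rank $(\deg g)(\rho_\lambda(T)-1)$, and Theorem 5 computes it.

Next, for some $s\le n$ the matrix $B_T^{[s]}$ has a non-zero minor of order $s(\rho_*(T)-1)$. Its degree in $x$ is at most $n^2d$. So $\rho_\lambda(T)<\rho_*(T)$ for at most $n^2d$ values of $\lambda$. We find $\rho_*(T)$ by maximising $\rho_\lambda(T)$ over $\lambda=1/j$, $j\in[n^2d+1]$.

Apply Theorem 5 to $B_S$ at a maximising value. This gives a size $s$, rational matrices $Y_e$, and a non-singular submatrix of order $s(\rho_*(S)-1)$. Keep these $Y_e$, restore the variable $x$, and compute the determinant $\Delta(x)\neq0$ of that submatrix. Off the roots of $\Delta$ we have $\rho_\lambda(S)=\rho_*(S)$.

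Since $\rho_\lambda(S)\le\rho_\lambda(W)\le\rho_*(W)$, we have $w\in\operatorname{cl}(S)$ if and only if

* $\rho_*(W)=\rho_*(S)$, and
* $\rho_\lambda(W)=\rho_\lambda(S)$ at each root of $\Delta$ in $(0,1]$.

To test the second condition, factor $\Delta$ in polynomial time (Lenstra et al. 1982). Use Sturm sequences to select the factors with a root in $(0,1]$, and apply the first step to each. □

## 4 Learnability

We count an *error* whenever an example lies outside the current hypothesis. These are the implicit errors of prediction of Pitt (1989). The hypothesis before the first example is empty.

**Algorithm 1** Learning with an unknown kernel

```
Inputs: kernel family K, rank bound r (possibly ∞), examples w_1, w_2, ...
U ← {}
for each example w_i do
  if w_i ∉ cl(U) then
    U ← U ∪ {w_i}
  end if
  output U, representing cl(U)
end for
```

After any sample $S$, the hypothesis equals $\operatorname{cl}(S)$. The stored strings are exactly those on which an error occurred.

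### 4.1 Counting errors

Let $A=\mathbb Z[x,y]$, where $y$ is a finite list of variables, and let $v_1,v_2,\dots$ be a finite sequence of vectors over $A$. Call $v_i$ *exceptional at* a real algebraic number $\alpha$ if it lies in the span of its predecessors over $\mathbb Q(x,y)$, but not in their span over $\mathbb R(y)$ once $\alpha$ is substituted for $x$. Write $\|v\|$ for the Euclidean norm of the list of all coefficients of $v$.

**Lemma 11** *Suppose the $v_i$ have rank at most $P$ over $\mathbb Q(x,y)$, have degree at most $d$ in $x$, and satisfy $\|v_i\|\le X$, where $X\ge1$. For each $i$ in a set $I$, let $v_i$ be exceptional at a number with minimal polynomial $g_i$. Then*
$$\sum_{i\in I}\deg g_i\le Pd,\qquad\sum_{i\in I}\mathfrak m(g_i)\le P\log X .$$

*Proof* Let $p_i$ be the rank of $v_1,\dots,v_i$. All exterior products of $p_i$ of these vectors lie on one line. Since $A$ has unique factorisation, they can be written as $a\pi_i$, where $a\in A$ and $\pi_i$ is a fixed vector over $A$ whose coordinates have no common factor. Let $\delta_i$ be the greatest common divisor of the multipliers $a$. Put $\omega_i=\delta_i\pi_i$, with $\omega_0=1$.

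Let $h_i$ be the mean of $\log|\omega_i|$ on the unit torus, where $|\cdot|$ is the Hermitian norm. Some coordinate of $\omega_i$ is a non-zero integer polynomial. So $h_i$ and $\deg_x\omega_i$ are non-negative, and both are zero at $i=0$.

Suppose $p_i>p_{i-1}$. Every non-zero product then involves $v_i$, so $\omega_i=\pm\,\omega_{i-1}\wedge v_i$. The degree rises by at most $d$. Pointwise, $|\omega_i|\le|\omega_{i-1}||v_i|$. The mean of $|v_i|^2$ is $\|v_i\|^2$, so concavity of the logarithm gives $h_i\le h_{i-1}+\log X$. This case occurs at most $P$ times.

Suppose $p_i=p_{i-1}$. We may take $\pi_i=\pi_{i-1}$, and then $\delta_i$ divides $\delta_{i-1}$. Put $f=\delta_{i-1}/\delta_i$. The degree falls by $\deg_xf$, and $h$ falls by $\mathfrak m(f)\ge0$. It remains to show that $g_i$ divides $f$ when $i\in I$.

Assume not. Then some basis chosen from $v_1,\dots,v_{i-1}$ has exterior product $a\pi_i$, where $g_i$ divides $a$ and $\delta_i$ to the same power. By Cramer's rule, the coordinates of $v_i$ in this basis have the form $a'/a$ with $\delta_i\mid a'$. They can therefore be written with denominators prime to $g_i$. Such denominators do not vanish identically when a root of $g_i$ is substituted for $x$. The dependence thus survives the substitution, contradicting the assumption that $v_i$ is exceptional. □

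Put $X=23\beta DR^2(d+1)^2$. Define $E(R,\ell)=R$ if $d=0$, and otherwise
$$E(R,\ell)=4R+2R\min\Big\{d,\ \frac{\log X}{\mu(2R^3d)}\Big\}=O\big(R\log X\,\log^3(2Rd)\big). \tag{4}$$
The last estimate is Theorem 4, and its constant is absolute.

**Proposition 12** *On any sequence of strings of length at most $\ell$ from a language of generic rank at most $R$, Algorithm 1 makes at most $E(R,\ell)$ errors.*

*Proof* Let $w_1,\dots,w_n$ be the errors. Put $W_i=\{w_1,\dots,w_i\}$ and $W=W_n$. For each $i$ there is a $\lambda_i$ with $\rho_{\lambda_i}(W_i)=\rho_{\lambda_i}(W_{i-1})+1$. If $d=0$, all the rank functions agree on subsets of $W$, so $n\le R$.

Let $d\ge1$. At most $R$ indices raise $\rho_*$, and at most $R$ raise $\rho_1$. Let $n'$ be the number of remaining indices. Each of these has $i\ge2$ and an algebraic $\lambda_i\in(0,1)$.

Clear denominators in $K$, put $s=2R^2$, and list the rows of $B_W^{[s]}$ in $n$ blocks of $s$, in the order $w_1,\dots,w_n$. By Lemma 9 and (1), these rows have rank at most $sR$ over $\mathbb Q(x,y)$, where $y$ lists the entries of the $Y_e$.

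Take a remaining index $i$, and put $\nu=\rho_{\lambda_i}(W_i)-1<R$. At $x=\lambda_i$, the first $i$ blocks have rank at least $s\nu-\nu^2$, and the first $i-1$ have rank at most $s(\nu-1)$. So at least $s-R^2=s/2$ rows of block $i$ lie outside the span of their predecessors at $\lambda_i$.

Over $\mathbb Q(x,y)$, at most $sR$ rows in the whole list lie outside the span of their predecessors. Hence at least $n's/2-sR$ rows are exceptional at numbers in $(0,1)$. The degree bound of Lemma 11 shows that there are at most $sRd$ such rows, and that each of the numbers has degree at most $sRd=2R^3d$. In particular $n'\le2R+2Rd$, and $n\le4R+2Rd$.

A row has at most $nDs$ entries. Each entry has at most $nD(d+1)$ non-zero coefficients, of absolute value at most $4\beta$. Using $n\le4R(d+1)$, its norm is at most
$$4\beta nD\sqrt{s(d+1)}\le X .$$
The measure bound of Lemma 11 now gives $(n's/2-sR)\,\mu(2R^3d)\le sR\log X$. Together with $n\le2R+n'$, this proves the second bound in (4). □

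### 4.2 PAC learnability

The distribution below may be supported on strings of unbounded length, and the learner does not need to know $\ell$.

**Theorem 13** *Let $L\in\mathcal L_r$ have finite generic rank $R$, and let $0<\epsilon,\delta<1$. Take any distribution on $L$, and any $\ell$ with $\Pr[|w|>\ell]\le\epsilon/2$. Given*
$$M\ge\frac{4E(R,\ell)+16\log(1/\delta)}{\epsilon}$$
*independent examples, Algorithm 1 runs in polynomial time and outputs a subset of $L$. With probability at least $1-\delta$, this subset has probability at least $1-\epsilon$.*

*Proof* Containment and running time follow from Propositions 8 and 10. Consider a second run that ignores examples longer than $\ell$. By monotonicity of $\operatorname{cl}$, its hypothesis is contained in that of the actual run.

Suppose the final hypothesis of the second run misses short strings of total probability more than $\epsilon/2$. Then so did all its earlier hypotheses, and every draw caused an error with conditional probability more than $\epsilon/2$. Yet at most $E(R,\ell)\le M\epsilon/4$ errors occurred. By coupling with independent trials and Chernoff's bound, this event has probability at most
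$$\Pr[\operatorname{Bin}(M,\epsilon/2)\le M\epsilon/4]\le e^{-M\epsilon/16}\le\delta .$$
Long strings contribute at most a further $\epsilon/2$ to the error. □

### 4.3 Identification in the limit

A *text* for $L$ is an infinite sequence whose set of entries is $L$. A learner *identifies $L$ in the limit* if, on every text for $L$, its output is eventually a fixed representation of $L$ (Gold 1967).

A learner is *consistent* if its hypothesis contains the examples seen, and *strongly monotonic* if its hypotheses only grow. It is *incremental* if each output is computed from the previous output and the new example.

**Theorem 14** *Let $K$ be a polynomially evaluable kernel family of width $D$, and let $1\le r\le\infty$. Algorithm 1 identifies in the limit every $L\in\mathcal L_r$ of finite generic rank $R$. If $r$ is finite, this covers all of $\mathcal L_r$, with $R\le rD+1$.*

*The algorithm is deterministic, consistent, strongly monotonic and incremental. While the examples have length at most $\ell$, it makes at most $E(R,\ell)$ errors, and each update takes time polynomial in $R$, $D$ and $\ell$. For a constant family it makes at most $R\le rD$ errors in total.*

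*Proof* The behavioural properties follow from those of $\operatorname{cl}$. The error bound is Proposition 12. It also bounds $|U|$, so Proposition 10 gives the update time. For a constant family all the $\rho_\lambda$ agree, and $R\le rD$ by Proposition 8.

Since $E(R,\ell)$ grows with $\ell$, convergence needs a separate argument. On a given text, $\rho_*(U)$ eventually reaches its final value, say at $U_0$. By Proposition 10, $\rho_\lambda(U_0)=\rho_*(U_0)$ for all but finitely many $\lambda$. For those $\lambda$, the value $\rho_\lambda(U)$ cannot rise again. For each of the finitely many others it can rise at most $R$ times.

Every error raises some $\rho_\lambda(U)$, so there are finitely many errors. The final hypothesis contains the whole text. It is contained in $L$ by Proposition 8, and therefore equals $L$. □

For a constant family with $D=1$ and $r=\infty$, Algorithm 1 is SPAN and $R$ is the rank of $L$. This recovers Theorem 12 of Clark et al. (2011). Substituting the bounds of Example 2 gives the following.

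**Corollary 15** *The languages that are planar of rank at most $r$ for the gap-weighted kernel of order $k$, for some unknown real $\lambda\in(0,1]$, are identifiable in the limit with polynomial update time and*
$$O\big(r\,(k\log\ell+\log r)\log^3(r\ell)\big)$$
*errors, for $\ell\ge2$. If no rank bound is given, the same holds with $|\Sigma|^k+1$ in place of $r$.*

### 4.4 Several decay factors

With more than one non-linear hyperparameter we still obtain polynomial bounds. Consider a family of width 1 with values in $\mathbb Q[x_1,\dots,x_p]$ and $\lambda\in(0,1]^p$. Let $d$ bound the total degree.

**Proposition 16** *For fixed $p$ and finite $r$, the class $\mathcal L_r$ is identifiable in the limit with polynomial update time and at most $(r+1)\binom{d+p}{p}$ errors.*

*Proof* Run Algorithm 1, taking as hypothesis the intersection of the members of $\mathcal L_r$ that contain $U$. This is contained in the target.

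Let $G_S$ be the Gram matrix of $1+K$ on $S$, and let $\sigma_j(S)$ be the sum of its principal minors of order $j$. Since $G_S(\lambda)$ is positive semidefinite, $\sigma_j(S)$ vanishes at $\lambda$ exactly when $S$ has fewer than $j$ affinely independent images. So $w$ is an error exactly when
$$\sigma_j(U)(\lambda)=0\ne\sigma_j(U\cup\{w\})(\lambda)$$
for some $\lambda$ and some $j\le\min\{r,|U|\}+1$.

These polynomials are coefficients of characteristic polynomials, and can be computed by interpolation. Existential sentences over the reals in a fixed number of variables are decidable in polynomial time (Renegar 1992). Each error strictly shrinks one of the $r+1$ zero sets of the $\sigma_j(U)$ in $(0,1]^p$. By Hilbert's basis theorem this happens finitely often, so the learner converges to the target.

Finally, let $w_1,\dots,w_n$ be errors with witnesses $\lambda_1,\dots,\lambda_n$, and let $v_1,\dots,v_n$ be the rows of $G_{\{w_1,\dots,w_n\}}$. At $\lambda_i$, the row $v_i$ is outside the span of the earlier rows, and that span has dimension at most $r$. Choose a linear map $\Pi:\mathbb R^n\to\mathbb R^{r+1}$ that is injective on each of the spaces $\operatorname{span}\{v_j(\lambda_i)\mid j\le i\}$. Evaluation at $\lambda_i$ shows that $\Pi v_i$ is not a real linear combination of its predecessors. These $n$ polynomial vectors lie in a real space of dimension $(r+1)\binom{d+p}p$. □

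## 5 Lower bounds

For $0\le i<m$, put
$$f_{m,i}(x)=\prod_{0\le j<m,\ j\ne i}\big(1-x^{3^j}-x^{2\cdot3^j}\big),\qquad\gamma_i=\Big(\frac{\sqrt5-1}2\Big)^{1/3^i}.$$
By uniqueness of ternary expansions, $f_{m,i}$ has coefficients in $\{0,\pm1\}$ and degree less than $3^m$. For $0\le j<m$, we have $f_{m,i}(\gamma_j)=0$ exactly when $j\ne i$.

### 5.1 Arbitrary learners

**Proposition 17** *For all finite $r$ and $D$, there is a constant family of width $D$ for which every learner identifying $\mathcal L_r$ makes at least $rD$ errors on some text. There is also a family of width $D$, with $d\le2\ell$ and $\beta\le\ell^2$, for which every such learner can be forced to make $\Omega(rD\log\ell)$ errors as $\ell\to\infty$.*

*Proof* Let $u_{m,n}=a^{3^m}b^n$ for $m\ge1$ and $n\in[rDm]$. For $j\in[D]$ and $0\le i<m$, write $c=(j-1)m+i$ and $\tau(c,n)=\min\{r+1,\max\{1,n-cr\}\}$. With orthonormal vectors $\xi_{m,c,t}$, define
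$$\Phi^\lambda_{u_{m,n}}e_j=\sum_{0\le i<m}f_{m,i}(\lambda)\,\xi_{m,c,\tau(c,n)} .$$
Map all other strings to zero. The bounds on $d$ and $\beta$ follow from $3^m\le\ell$.

Fix $m$, and take $(\lambda,\theta)=(\gamma_i,e_j)$. The string $u_{m,n}$ maps to a fixed non-zero multiple of $\xi_{m,c,\tau(c,n)}$. Strings not of the form $u_{m,n}$ for this $m$ have images orthogonal to all these vectors. So for $t\in[r]$, the language $\{u_{m,n}\mid n\le cr+t\}$ is planar of rank $t$.

Thus all $rDm$ initial segments belong to $\mathcal L_r$. Present the first segment until the learner hypothesises it. Then present the next string, which is an error, and continue in the same way. This forces $rDm$ errors on strings of length at most $3^m+rDm$. Keeping only the strings with $m=1$ gives the constant family. □

### 5.2 The gap-weighted kernel

Call a finite set $W$ *separated* by a class if some member contains $W$ and, for every $w\in W$, some member contains $W\setminus\{w\}$ but not $w$. The following observation is standard.

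**Lemma 18** *Let $W$ be separated, with $|W|\ge2$. A strongly monotonic learner identifying the class makes $|W|$ errors on a text that begins by listing $W$. For $\epsilon<1/4$ and $\delta<1/2$, a PAC learner that always outputs a subset of the target needs more than $(|W|-1)/(16\epsilon)$ positive examples.*

*Proof* Neither learner can include an unseen $w\in W$, since the data could come from a language that excludes $w$. This proves the first claim.

For the second, give one string probability $1-4\epsilon$ and spread the rest evenly over the other strings of $W$. With at most $(|W|-1)/(16\epsilon)$ examples, Markov's inequality shows that at least half of those others are unseen with probability at least $1/2$. The error is then at least $2\epsilon$. □

We also need polynomials with prescribed zeros whose coefficients are governed by the Mahler measure.

**Lemma 19** *Let $\alpha\in(0,1)$ have minimal polynomial $g$, and put $\eta=\mathfrak m(g)>0$. For all large $J$ there are $f_1,\dots,f_J\in\mathbb Z[x]$, of degree $O_g(J^2)$ and with coefficients at most $e^{3\eta J}$ in absolute value, such that for $i,j\in[J]$ we have $f_i(\alpha^{1/j})=0$ exactly when $j\ne i$.*

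*Proof* On the unit circle, the continuous functions $\max\{\log|g|,-n\}$ have means tending to $\eta$. By uniform approximation, there is a real trigonometric polynomial $T\ge\log|g|$ with mean at most $2\eta$. Let $N=(\deg T)!$, and define
$$f_i(x)=(1-x^N)^{\lceil\eta J\rceil}\prod_{j\in[J],\ j\ne i}g(x^j).$$

The required zeros are evident. If $f_i(\alpha^{1/i})=0$, then $\alpha^{j/i}$ is a conjugate of $\alpha$ for some $j\neq i$. The $i$th powers and the $j$th powers of the conjugates of $\alpha$ then form the same set. This is impossible, because the least modulus of a conjugate lies in $(0,1)$.

It suffices to bound $|f_i(z)|$ for $|z|=1$. Let $G\ge1$ bound $|g|$ on the circle, and choose $\zeta\in(0,1)$ with $\zeta^\eta G\le1$. If $|1-z^N|\le\zeta$, then $|f_i(z)|\le\zeta^{\eta J}G^J\le1$.

Otherwise, $|1-z^t|\ge\zeta/N$ for $1\le|t|\le\deg T$, since each such $t$ divides $N$. The geometric sums $\sum_{j\le J}z^{jt}$ are then bounded by $2N/\zeta$. Hence $\sum_{j\ne i}T(z^j)\le2\eta J+O_g(1)$, and
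$$\log|f_i(z)|\le(2+\log2)\eta J+O_g(1)\le3\eta J$$
for large $J$. □

Fix $k\ge2$ and $r$ with $(2k+1)^k<r\le|\Sigma|^k+1$, and consider $\mathcal L_r$ for the gap-weighted kernel of order $k$. Let $E^*(\ell)$ be the least worst-case number of errors, on strings of length at most $\ell$, of a strongly monotonic learner identifying this class. Algorithm 1 attains it, since for $D=1$ its hypothesis is the largest one that such a learner can output.

**Theorem 20** *For $\ell\ge k+8$,*
$$E^*(\ell)\ge\frac r{(5k)^k}\lfloor\log_3(\ell-k+1)\rfloor .$$
*If $k\ge3$, then, with the convention $1/0=\infty$,*
$$\frac r{4(5k)^k\mu_\infty}\le\liminf_{\ell\to\infty}\frac{E^*(\ell)}{\log\ell}\le\limsup_{\ell\to\infty}\frac{E^*(\ell)}{\log\ell}\le\frac{8(k+1)r}{\mu_\infty}.$$
*In particular, for $k\ge3$, $E^*(\ell)=O(\log\ell)$ if and only if Lehmer's conjecture holds for real algebraic numbers.*

*Proof* The upper bound follows from (4), with $R\le2r$ and $\log X\le(2k+2)\log\ell+O_r(1)$.

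For the lower bounds, let $q$ be the largest integer with $(2kq+1)^k<r$. Then $q\ge1$ and $q^k\ge r/(5k)^k$. Choose a subalphabet $\Gamma$ consisting of a blank and $k$ disjoint groups, each of $q$ pairs of letters $a^+,a^-$. Any finite non-empty set of strings over $\Gamma$ spans a planar language of rank at most $|\Gamma|^k+1\le r$, for every $\lambda$.

For each of the $q^k$ tuples $t=(a_1,\dots,a_k)$ with one pair from each group, define the linear functional
$$F_t=\sum_{\sigma\in\{\pm1\}^k}\sigma_1\cdots\sigma_k\,\phi_{a_1^{\sigma_1}\cdots a_k^{\sigma_k}} .$$
If a string uses only blanks and letters from $t$, then $F_{t'}$ vanishes on it for every $t'\ne t$.

Suppose we have $J\ge2$ such strings $w_{t,i}$ for each $t$, and $J$ decay factors $\lambda_j$, such that $F_t(w_{t,i})$ vanishes at $\lambda_j$ exactly when $j\ne i$. At $\lambda_i$, the functional $F_t$ is non-zero on $w_{t,i}$ and zero on all the other strings. So these $q^kJ$ strings are separated, and Lemma 18 applies. We give two constructions.

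First, let $f=\sum_{j=0}^nc_jx^j$ have coefficients in $\{0,\pm1\}$. Take
$$w=a_1^+\cdots a_{k-1}^+z_0\cdots z_n,$$
where $z_j$ is $a_k^+$, $a_k^-$ or blank according as $c_j$ is $1$, $-1$ or $0$. Then $F_t(w)=\lambda^kf(\lambda)$. The polynomials $f_{m,i}$ and decay factors $\gamma_i$, with $m=\lfloor\log_3(\ell-k+1)\rfloor$, prove the first bound.

Second, let $k\ge3$, and let $f$ have integer coefficients with $|c_j|\le h$. Put $Q=2h+1$ and $c_{-1}=0$. Take
$$w=a_1^+\cdots a_{k-2}^+V_0\cdots V_n,$$
where each block $V_j$ has length $Q$. It begins with $|c_j-c_{j-1}|$ copies of $a_{k-1}^\pm$, with the sign of $c_j-c_{j-1}$, continues with blanks, and ends in $a_k^+$. The signed count of the letters $a_{k-1}^\pm$ up to the end of $V_j$ is $c_j$. Therefore
$$F_t(w)=\lambda^{k-2+Q}f(\lambda^Q).$$

Fix an algebraic $\alpha\in(0,1)$, and use the polynomials of Lemma 19 with $J=\lfloor(\log\ell)/(4\eta)\rfloor$ and $h=\lfloor\ell^{3/4}\rfloor$. Take $\lambda_j=\alpha^{1/(jQ)}$. The strings have length $O(\ell^{3/4}\log^2\ell)$, which is at most $\ell$ for large $\ell$. So the lower limit is at least $q^k/(4\eta)$. Taking the infimum of $\eta$ over $\alpha$ completes the proof. □

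By Lemma 18, the same sets give a lower bound of $\Omega_k(r\log\ell/\epsilon)$ examples for PAC learning with one-sided error. They also show that our class lies outside the scope of the fixed-kernel theorem.

**Corollary 21** *Let $k\ge2$ and $|\Sigma|\ge2k+1$. There is no kernel $\kappa$, computable or not, for which all gap-weighted planar languages of order $k$ are $\kappa$-planar.*

*Proof* The language $\Sigma^*$ is gap-weighted planar, so it would have finite rank under $\kappa$. The $\kappa$-images of a separated set would be affinely independent. But the preceding proof gives arbitrarily large separated sets. □

### 5.3 Two decay factors

The polylogarithmic bound does not extend to the setting of Sect. 4.4.

**Proposition 22** *There is a family with $p=2$, and with $d$ and $\beta$ polynomial in $\ell$, for which every strongly monotonic learner of $\mathcal L_2$ can be forced to make $\ell$ errors on strings of length $\ell\ge2$.*

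*Proof* For $i\in[m]$, the polynomial $f=\prod_{j\in[m],\,j\ne i}(mx_1-j)$ has coefficients smaller than $2^{m^2}$ in absolute value. Writing them in binary gives a polynomial $F_{m,i}(x_1,x_2)$ of degree $O(m^2)$, with coefficients in $\{0,\pm1\}$, such that $F_{m,i}(x_1,1/2)=2^{-m^2}f$.

Use a single feature, equal to $F_{m,i}$ on $a^ib^{m-i}$ and zero on all other strings. At $(i/m,1/2)$, the string $a^ib^{m-i}$ is the only string of length $m$ with a non-zero image. These $m$ strings are therefore separated. □

## 6 Discussion

The rank bound in Theorem 14 can be dropped when the feature spaces have finite dimension, but not in general. Take a constant family of width 2, in which one feature map is zero and the other sends distinct strings to orthonormal vectors. Then $\mathcal L_\infty$ contains $\Sigma^*$ and every finite non-empty language, so it is not identifiable (Gold 1967).

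The learner identifies the language without naming a kernel for it, and its intermediate hypotheses need not belong to $\mathcal L_r$. All its computations are exact and rational, even when the true hyperparameters are transcendental. We have not tried to optimise the polynomial running time.

For fixed $k$ and $r$, our unconditional bounds for the gap-weighted kernel differ by a factor $O(\log^3\ell)$. We do not close this gap. By Theorem 20, deciding whether the lower bound has the right order for $k\geq3$ would settle Lehmer's conjecture for real numbers.

### 6.1 Related work

The closest precedent for Lemma 11 is the analysis of the closure algorithm for integer lattices by Helmbold et al. (1992). There, an error that preserves the rank at least halves a volume. Buna-Marginean et al. (2024) bound chains of modules of equal rank over a principal ideal domain by counting prime factors of a greatest common divisor of minors. Lemma 11 uses the same divisibility, with a volume defined by Mahler measure that also accounts for changes of rank. Stephan and Ventsov (2001) connect identification in the limit with Noetherian conditions, of the kind used in Proposition 16.

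Counting irreducible factors by Mahler measure is a classical idea (Dobrowolski 1979; Pinner and Vaaler 1993). So is finding multiples with small coefficients (Bombieri and Vaaler 1987). We gave a direct construction in Lemma 19 because we also need prescribed non-zeros.

The submodularity argument in Proposition 7 is standard in the theory of non-commutative rank. Polynomial-time computation of that rank over $\mathbb Q$ was first achieved by Garg et al. (2016). The projection in general position in Proposition 16 goes back to Lovász (1977). For a single kernel, a PAC bound without a factor $\log(1/\epsilon)$ already follows from work on intersection-closed classes (Hanneke 2016), and we do not claim that case as new.

## 7 Conclusion

Planar languages remain efficiently learnable from positive data when the kernel is known only up to a real decay factor and any number of linear weights. Unknown weights multiply the number of errors by their number, which is optimal. An unknown decay factor in the gap-weighted kernel costs only a polylogarithmic factor, whose exact order is tied to Lehmer's problem.
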